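# How Should LLMs Consume Data of Mixed Quality? One Schedule That Is Optimal for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Training corpora differ in label noise, systematic bias and feature coverage. We study how to schedule any number of such sources in linear regression, with arbitrary and possibly non-commuting covariances. We propose Shard-Shuffle-Average: cut each source into a number of contiguous shards inversely proportional to its squared bias, shuffle the shards, make one pass of SGD, and average the checkpoints. The schedule uses neither the covariances nor the evaluation task. For isotropic targets and biases, and at bounded signal-to-noise ratio, it is within a constant factor of the best possible estimator on every task simultaneously. The constant does not depend on the dimension, the sample sizes or the number of sources. In contrast, all static mixtures and monotone curricula can lose a factor of order $n^{1/3}$ with $n$ samples, and we determine the order of the loss for each amount of switching between sources. For biases that vary along the spectrum, we characterize when a constant factor remains possible. We also give a last-iterate schedule that loses only logarithmic factors for a fixed number of sources, and a local extension to nonlinear next-token models.

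## 1 Introduction

Large language models (LLMs) are trained on web text, code, mathematics and synthetic data. Some of these corpora are noisy, some are systematically wrong, and each covers different features. The resulting model is then evaluated on many tasks. This raises the question: **how should LLMs consume data of mixed quality, and how much of the information in that data can a schedule extract?**

Zhu et al. (2026) optimized the data and batch-size schedules for two sources that differ only in noise variance. They left the joint scheduling of several domains open, and suggested that one schedule has to compromise between tasks. Wen et al. (2026) found optimal data schedules in a diffusion model with two sources, block-diagonal covariances and a common minimizer. Li and Zou (2026) allowed a biased source with a shared covariance, and showed that two-stage training avoids the error floor of mixed training. These results compare schedules with one another, and none treats bias and unequal coverage together.

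We treat noise, bias and coverage together, and we compare against all estimators. Our tool is a *multi-source functional scaling law* for discrete SGD (Section 3). It shows that the number of consecutive steps spent on a source controls how far the model trusts that source. A long run saturates, in the same way that the information in a biased corpus saturates.

Matching the two saturations gives **Shard-Shuffle-Average** (SSA). At bounded signal-to-noise ratio, its error matrix is within a constant of the Bayes error matrix in the positive semidefinite order (Theorem 4.2). In this model, therefore, no task-specific mixture, data filter, number of epochs or optimizer can gain more than a constant on any task. Slowly varying mixtures have no such guarantee, even when they are tuned to the task (Theorem 4.1).

We make three contributions. We solve the multi-domain scheduling problem in this model up to a constant. We prove matching lower bounds on the switching required and on the kinds of bias a schedule can handle. Finally, we carry the result to the last iterate and to nonlinear models near a checkpoint (Section 5).

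## 2 Preliminaries

**Notation.** We write $\preceq$ for the positive semidefinite order and $\|u\|_H^2=u^\top Hu$. Scalar functions act on symmetric matrices through their eigenvalues.

### 2.1 Feature-space linear regression

There are $m$ sources. Source $i$ holds $n_i$ i.i.d. samples with feature vectors $x\in\mathbb R^N$ and covariance $H_i=\mathbb E[xx^\top]$. No relation between the $H_i$ is assumed.

**Assumption 2.1 (Fourth moments).** For every source, $\mathbb E[\|x\|^2xx^\top]\preceq R^2H_i$.

This holds if $\|x\|\le R$, and for centered Gaussian features with $R^2=3\max_i\operatorname{tr}H_i$. It implies $\|H_i\|\le R^2$, because $H_i^2\preceq\mathbb E[(xx^\top)^2]$.

A *task* is a test covariance $T\succeq0$. An estimator $\hat\theta$ of the target $\theta^\star$ has expected excess risk $\frac12\operatorname{tr}(TC(\hat\theta))$ on that task, where

$$C(\hat\theta):=\mathbb E\big[(\hat\theta-\theta^\star)(\hat\theta-\theta^\star)^\top\big].$$

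A matrix bound on $C(\hat\theta)$ thus controls all tasks at once.

### 2.2 Multi-source data-quality model

Source $i$ has labels

$$y=\langle x,\theta^\star+\delta_i\rangle+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[\epsilon^2\mid x]\le\sigma_i^2,$$

with $\sigma_i>0$. The pairs $(x,\epsilon)$ are independent of one another and of the parameters. The bias $\delta_i$ is shared by the whole source, so more samples do not remove it.

**Assumption 2.2 (Size of target and biases).** There are $\tau>0$ and profiles $\psi_i:[0,R^2]\to[0,\tau^2]$ such that

$$\theta^\star=\tau z_0,\qquad \delta_i=D_i^{1/2}z_i,\qquad D_i:=\psi_i(H_i),$$

where $z=(z_0,\dots,z_m)$ satisfies $\mathbb E[zz^\top]\preceq I$.

The main case is *isotropic bias*, $D_i=\Delta_i^2I$ with $0\le\Delta_i\le\tau$. The assumption covers every fixed $z$ with $\|z\|\le1$. It also covers the *Gaussian model*, in which $z\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,\sigma_i^2)$ is independent of $x$.

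### 2.3 One-pass SGD

Starting from $\theta_0=0$, step $k$ takes a nonempty batch $\mathcal B_k$ of unused samples and sets

$$\theta_k=\theta_{k-1}-\frac{\eta^{(k)}}{|\mathcal B_k|}\sum_{(x,y)\in\mathcal B_k}(\langle x,\theta_{k-1}\rangle-y)\,x .$$

The output is a convex combination of the iterates. A *schedule* specifies the learning rates, the batch sizes, the sources in each batch and the output weights. It may be random, but it is independent of the samples and of $z$. Define

$$\nu_i^2:=\sigma_i^2+8\tau^2R^2,\qquad \eta_i:=\frac{\tau^2}{\nu_i^2},\qquad \kappa:=\max_i\frac{\nu_i^2}{\sigma_i^2}.$$

Then $\eta_iH_i\preceq I/8$. Bounded signal-to-noise ratio means $\kappa=O(1)$.

A *sharded schedule* is a sequence of $M$ shards. Shard $j$ consists of $\ell_j$ consecutive steps on one source $i(j)$, with learning rate $\eta_{i(j)}$ and batch size $B_j$. The output gives weight $w_j$ to the checkpoint at the end of shard $j$. Put

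$$A_j:=I-(I-\eta_{i(j)}H_{i(j)})^{\ell_j},\qquad S_i:=\sum_{j:\,i(j)=i}A_j .$$

Note that $0\preceq A_j\preceq I$. We call the schedule *balanced* if $D_i^{1/2}S_iD_i^{1/2}\preceq2\tau^2I$ for every $i$. With isotropic bias, it suffices that source $i$ has at most $2\tau^2/\Delta_i^2$ shards.

## 3 Multi-Source Functional Scaling Law

### 3.1 The scaling law

Fix a direction $v\in\mathbb R^N$. With $w_0=0$, define

$$u_M=w_Mv,\qquad u_{j-1}=(I-A_j)u_j+w_{j-1}v,\qquad d_j=u_j^\top(2A_j-A_j^2)u_j .$$

We also use the auxiliary chain

$$Z_j=(I-A_j)Z_{j-1}+(2A_j-A_j^2)^{1/2}\gamma_j, \tag{1}$$

where $Z_0,\gamma_1,\dots,\gamma_M$ are independent standard Gaussian vectors. Every $Z_j$ is standard Gaussian.

**Theorem 3.1 (Multi-source functional scaling law).** *Under Assumptions 2.1 and 2.2, every deterministic balanced sharded schedule satisfies*

$$v^\top C(\hat\theta)v\le F(v):=\underbrace{\tau^2\|u_0\|^2}_{\text{signal}}+\underbrace{\sum_i\Big\|\sum_{j:\,i(j)=i}A_ju_j\Big\|_{D_i}^2}_{\text{source bias}}+\underbrace{\tau^2\sum_j\frac{d_j}{B_j}}_{\text{noise}} .$$

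*In the Gaussian model, also $v^\top C(\hat\theta)v\ge F(v)/(2\kappa)$. Moreover,*

$$F(v)\le3\tau^2\,\mathbb E\Big\langle v,\sum_jw_jZ_j\Big\rangle^2. \tag{2}$$

Appendix B contains the proof.

**Remark 3.2 (Relation to prior work).** The laws of Li et al. (2025) and Zhu et al. (2026) have one covariance, and they contain signal and noise terms. The additions here are the bias term and inequality (2). The inequality bounds all three terms by the fluctuation of one Gaussian chain, without a common eigenbasis.

### 3.2 Variational formulation

Define the information supplied by source $i$, and the benchmark $P$, by

$$g_i(\lambda):=\frac{n_i\lambda}{\sigma_i^2+n_i\lambda\,\psi_i(\lambda)},\qquad G_i:=g_i(H_i),\qquad P:=\Big(\tau^{-2}I+\sum_iG_i\Big)^{-1}.$$

**Proposition 3.3 (Information bound).** *In the Gaussian model, every estimator satisfies $C(\hat\theta)\succeq P$. With Gaussian label noise and fixed parameters, every estimator and every $v$ satisfy*

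$$\sup_{\|z\|\le1}\mathbb E\langle v,\hat\theta-\theta^\star\rangle^2\ge\tfrac18\,v^\top Pv .$$

This is a standard calculation for hierarchical linear models (Lindley and Smith, 1972; Konobeev et al., 2021). Appendix C gives it for completeness. The scheduling problem is now

$$\boxed{\ \text{find a one-pass schedule with } C(\hat\theta)\preceq c\,P \text{ and } c \text{ as small as possible.}\ }$$

## 4 Optimal Data Schedule

### 4.1 Limits of slowly varying mixtures

Take a clean source 1 and a biased source 2. Let $p_k$ be the fraction of batch $k$ taken from source 1. If sources are drawn independently for each sample, let $p_k$ be the probability of source 1. The *variation* of a schedule is $\sum_k|p_{k+1}-p_k|$. It is $0$ for a static mixture, at most $1$ for a monotone curriculum, and less than $r$ for a pipeline of $r$ fixed mixtures.

**Theorem 4.1 (Cost of limited switching).** *Consider the Gaussian model with $\tau=R=\sigma_1=\sigma_2=1$, $\Delta_1=0$, $\Delta_2=\Delta>0$ and $n_1=n_2=n\ge\Delta^{-6}$. Let $V\ge0$ satisfy $8(V+1)\Delta^2\le1$. There are feature distributions in $\mathbb R^4$ and a task $T\ne0$ such that every schedule with variation at most $V$ and learning rates at most $1/\max_i\|H_i\|$ has*

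$$\operatorname{tr}(TC(\hat\theta))\ge\frac{\operatorname{tr}(TP)}{2048\,(V+1)\Delta^2}.$$

*Conversely, if $V\ge2$, one such schedule achieves $C(\hat\theta)\preceq 2160\,(V\Delta^2)^{-1}P$ for all feature distributions satisfying Assumption 2.1.*

The proof is in Appendix D. In the lower bound, the schedule may know the covariances and the task. For $\Delta=n^{-1/6}$, all schedules of bounded variation lose a factor of order $n^{1/3}$.

### 4.2 Main theory

For isotropic bias, **Shard-Shuffle-Average** proceeds as follows.

1. **Shard.** Split source $i$ into $K_i=\min\{n_i,\lceil\tau^2/\Delta_i^2\rceil\}$ shards whose sizes differ by at most one. If $\Delta_i=0$, take $K_i=n_i$.
2. **Shuffle.** Put all shards in uniformly random order. Run SGD through them with batch size one and learning rate $\eta_i$ on source $i$.
3. **Average.** Output the mean of the checkpoints at the ends of the shards.

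For general bias profiles, define

$$\chi:=\max_i\ \sup_{\lambda,\mu\in(0,R^2]}\frac{g_i(\mu)}{\max\{1,\mu/\lambda\}\,g_i(\lambda)}\ \ge1 .$$

We have $\chi=1$ exactly when each $g_i(\lambda)$ is nondecreasing and each $g_i(\lambda)/\lambda$ is nonincreasing. An example is $\psi_i(\lambda)=\min\{\tau^2,\Delta_i^2\lambda^{-a_i}\}$ with $a_i\in[0,1]$.

**Theorem 4.2 (One schedule for every task).** *Let Assumptions 2.1 and 2.2 hold.*

**(I) Isotropic bias.** *For all $N$, $m$, $n_i$ and $H_i$,*

$$C(\hat\theta_{\rm SSA})\preceq60\,\kappa\,P .$$

**(II) Spectral bias.** *There are shard lengths, independent of the $H_i$, for which shuffling and averaging as above gives*

$$C(\hat\theta)\preceq960\,\kappa\chi\,P .$$

*The dependence on $\chi$ is optimal for every profile. Fix $(n,\sigma,\psi)$, and suppose that for each $m$ some schedule for $m$ sources of this type has the following properties: it does not depend on the feature distributions, its learning rates are at most $1/R^2$, and it guarantees $C(\hat\theta)\preceq cP$ in the Gaussian model. Then $c\ge\chi/16$.*

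The proof is in Appendix E. Combining part (I) with Proposition 3.3 gives the following.

**Corollary 4.3 (Optimal risk).** *In the Gaussian model with isotropic bias, every task satisfies*

$$\operatorname{tr}(TP)\le\inf_{\hat\theta}\operatorname{tr}(TC(\hat\theta))\le\operatorname{tr}(TC(\hat\theta_{\rm SSA}))\le60\kappa\operatorname{tr}(TP).$$

*With Gaussian label noise and $\|z\|\le1$, the prediction of SSA at every input $v$ is minimax optimal within a factor $480\kappa$.*

**Remark 4.4 (The factor $\kappa$ is necessary).** Take one clean scalar source with $x=\pm R/\sqrt{2n}$. With learning rates at most $1/R^2$, one pass leaves a fraction at least $(1-\frac1{2n})^n\ge\frac12$ of the initial error. The mean squared error is then at least $\tau^2/4$, while the Bayes error is $\tau^2/(1+\tau^2R^2/(2\sigma^2))$. The ratio is at least $\kappa/64$. This is the signal-limited obstruction of Zhu et al. (2026).

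### 4.3 Interpreting the optimum

**Noise sets the learning rate.** When label noise dominates, the learning rate per sample is proportional to $1/\sigma_i^2$. This agrees with the batch-size drop of Zhu et al. (2026).

**Bias sets the number of shards.** In a direction of curvature $\lambda$, the shards of source $i$ together exert a pull of order $\min\{n_i\eta_i\lambda,K_i\}$. The information in that direction is $\tau^2g_i(\lambda)\asymp\min\{\tau^2n_i\lambda/\sigma_i^2,\ \tau^2/\Delta_i^2\}$. SSA makes these agree for every $\lambda$, which is why it need not know the covariances.

**Why mixtures and curricula fail.** Suppose two sources measure directions at a small angle $\alpha$. Training on their mixture approaches the point that fits both, and a bias $\Delta$ displaces that point by about $\Delta/\alpha$. Training on them in turn covers only a fraction of about $\alpha^2$ of the way per switch. The point is worth reaching exactly when $\Delta/\alpha\lesssim\tau$. About $\tau^2/\Delta^2$ alternations make the right decision at every angle.

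**Earlier ideas.** Averaged SGD for one source is classical (Polyak and Juditsky, 1992; Bach and Moulines, 2013), and Zou et al. (2021) compared it with ridge regression. Truncated gradient descent is known to act as a Gaussian prior (Santos, 1996; Grant et al., 2018). The matrices $A_j$ appear in the surrogate losses of local-update methods (Charles and Konečný, 2021), and slow alternation at small angles appears in continual regression (Evron et al., 2022).

For one source and one target, Wu et al. (2022) analyzed SGD under covariate shift, Deng and Kpotufe (2025) matched the better of the two single-sample rates, and Shabanzadeh et al. (2026) obtained minimax exponents for fine-tuning. To our knowledge, no earlier result shows that ordering the data lets plain SGD match the Bayes error matrix of many biased sources with arbitrary covariances.

## 5 From Theory to Practice

This section assumes isotropic bias.

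### 5.1 The last iterate: Retire-Rampup

Averaging can be replaced by a batch-size ramp during which the more biased sources are withdrawn. Suppose $n_i\ge2$. Let $k_i$ be the largest integer $k\ge0$ with $2^k\Delta_i^2\le\tau^2$ and $2^k(k+2)\le n_i$. Set

$$\ell^{(i)}=\Big\lfloor\frac{n_i}{2^{k_i}(k_i+2)}\Big\rfloor,\qquad L=\max_ik_i\le\log_2\max_in_i .$$

Let the word $\mathcal V_t$ list the sources with $k_i=t$, first in increasing and then in decreasing order. Let $\mathcal W_{L+1}$ be empty, and put $\mathcal W_t=\mathcal W_{t+1}\mathcal V_t\mathcal W_{t+1}$. This recursion is modeled on the multigrid W-cycle. It gives

$$\mathcal W_0=(\mathcal W_1\mathcal V_0)(\mathcal W_2\mathcal V_1)\cdots(\mathcal W_{L+1}\mathcal V_L).$$

*Retire-Rampup* reads $\mathcal W_0$ from left to right. Each letter $i$ is a shard of $\ell^{(i)}$ steps on source $i$. Stage $t$ is the word $\mathcal W_{t+1}\mathcal V_t$, and it uses batch size $2^t$.

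Source $i$ appears $2^{k_i-t}$ times in each stage $t<k_i$, twice in stage $k_i$, and never afterwards. It therefore supplies $(k_i+2)2^{k_i}\ell^{(i)}\le n_i$ samples.

**Theorem 5.1 (Last iterate).** *Under Assumptions 2.1 and 2.2, the last iterate of Retire-Rampup satisfies*

$$C(\hat\theta)\preceq16\,\kappa\,(m+1)^2(L+3)^3P .$$

The proof is in Appendix F. In this schedule, high-quality data is present from the start. The curriculum consists of removing the other sources.

### 5.2 Nonlinear models near a checkpoint

Let $p_\vartheta(y\mid x)$ be a next-token model on a finite vocabulary. Assume that the first three derivatives of $\log p_\vartheta$ in $\vartheta$ are uniformly bounded. Fix a checkpoint $\vartheta_0$ and let $z$ be standard Gaussian.

For a scale $\rho>0$, the target is $\vartheta^\star=\vartheta_0+\rho\theta^\star$. Source $i$ has $n_i=\lceil c_i/\rho^2\rceil$ independent samples. Its contexts follow an arbitrary fixed distribution, and its tokens follow $p_{\vartheta^\star+\rho\delta_i}$. Let $H_i$ be its Fisher information at $\vartheta_0$, and define $P$ with $c_i>0$ in place of $n_i/\sigma_i^2$.

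**Theorem 5.2 (Local optimality).** *Run SSA on the cross-entropy loss from $\vartheta_0$, with learning rate $\rho^2\tau^2$. For every $v$,*

$$\limsup_{\rho\to0}\rho^{-2}\,\mathbb E\langle v,\hat\vartheta-\vartheta^\star\rangle^2\le60\,v^\top Pv .$$

*For any family of estimators, the corresponding limit inferior is at least $v^\top Pv$.*

The proof is in Appendix G.

## 6 Conclusion

In the model studied here, one pass of SGD can use noisy, biased and unevenly distributed data as well as any estimator, up to a constant and on all tasks at once. Slowly adjusting the mixture weights does not achieve this. The schedule must also control how long training stays on each source.

## Limitations

**Modeling.** The target prior is isotropic. For a power-law spectrum, this is the exponent $s=1-1/\beta$ of Zhu et al. (2026), so our results do not subsume their formulas for other $s$. For fixed parameters, our minimax claim concerns each prediction separately. The nonlinear result is local and does not cover feature learning.

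**Known quality.** The schedules use $\tau$, $R$, the noise levels and the bias profiles. Overestimating each $\Delta_i^2$ by a factor of at most $a$ costs at most a factor $a$ in the bound. We do not study adaptation to unknown biases; see Chakraborty and Maity (2026).

**Empirical scope.** The constants are not optimized, and we report no experiments.

## A Gradient-Noise Covariance

Write $e_k=\theta_k-\theta^\star$. A step on source $i$ with batch size $B$ reads

$$e_k=(I-\eta_iH_i)e_{k-1}+\eta_iH_i\delta_i+\eta_i\xi_k, \tag{3}$$

where

$$\xi_k=\frac1B\sum_{(x,y)\in\mathcal B_k}\big[(H_i-xx^\top)(e_{k-1}-\delta_i)+\epsilon x\big].$$

Given $z$ and all earlier samples, $\xi_k$ has mean zero.

**Lemma A.1.** *If $\mathbb E[e_{k-1}e_{k-1}^\top]\preceq3\tau^2I$, then $\mathbb E[\xi_k\xi_k^\top]\preceq\nu_i^2H_i/B$. In the Gaussian model, $\mathbb E[\xi_k\xi_k^\top]\succeq\sigma_i^2H_i/B$.*

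*Proof.* Let $f=e_{k-1}-\delta_i$. Then $\mathbb E[ff^\top]\preceq(2\cdot3+2)\tau^2I=8\tau^2I$, and $f$ is independent of the new batch. For any $u$,

$$\mathbb E\langle u,(H_i-xx^\top)f\rangle^2\le\mathbb E\big[\langle u,x\rangle^2\langle x,f\rangle^2\big]\le8\tau^2\,\mathbb E\big[\langle u,x\rangle^2\|x\|^2\big]\le8\tau^2R^2\|u\|_{H_i}^2 .$$

The term $\epsilon x$ is uncorrelated with this one. It contributes at most $\sigma_i^2\|u\|_{H_i}^2$, with equality in the Gaussian model. The terms from different samples are uncorrelated, which gives the factor $1/B$. ∎

## B Proof of Theorem 3.1

Steps 1 and 2 assume that every step starts from an iterate with $\mathbb E[e_{k-1}e_{k-1}^\top]\preceq3\tau^2I$. Step 3 verifies this.

**Step 1: the three terms.** Let $e^{(j)}$ be the error after shard $j$. Iterating (3) gives

$$e^{(j)}=(I-A_j)e^{(j-1)}+A_j\delta_{i(j)}+\zeta_j .$$

The $\zeta_j$ are martingale differences, so they are orthogonal to one another and to $z$. For $0\le h\le1$,

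$$h\sum_{r=0}^{\ell-1}(1-h)^{2r}=\frac{1-(1-h)^{2\ell}}{2-h}.$$

Since $\eta_i\nu_i^2=\tau^2$ and $I-(I-A_j)^2=2A_j-A_j^2$, Lemma A.1 yields

$$\mathbb E[\zeta_j\zeta_j^\top]\preceq\frac{\tau^2}{B_j}(2A_j-A_j^2).$$

In the Gaussian model, the reverse inequality holds with an extra factor $1/(2\kappa)$.

Summation by parts gives

$$\langle v,\hat\theta-\theta^\star\rangle=-\langle u_0,\theta^\star\rangle+\sum_j\langle A_ju_j,\delta_{i(j)}\rangle+\sum_j\langle u_j,\zeta_j\rangle. \tag{4}$$

The first two terms equal $\langle a,z\rangle$ for a deterministic vector $a$, and $\|a\|^2$ is the sum of the signal and bias terms of $F(v)$. We have $\mathbb E\langle a,z\rangle^2\le\|a\|^2$, with equality in the Gaussian model. This proves both comparisons with $F(v)$.

**Step 2: the auxiliary chain.** For a unit vector $h$, Cauchy–Schwarz, balance and $A_j\preceq2A_j-A_j^2$ give

$$\Big(\sum_{j:\,i(j)=i}\langle A_j^{1/2}D_i^{1/2}h,\,A_j^{1/2}u_j\rangle\Big)^2\le\|D_i^{1/2}h\|_{S_i}^2\sum_{j:\,i(j)=i}\|u_j\|_{A_j}^2\le2\tau^2\sum_{j:\,i(j)=i}d_j .$$

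Maximizing over $h$ and summing over $i$ bounds the bias term by $2\tau^2\sum_jd_j$. Hence

$$F(v)\le3\tau^2\Big(\|u_0\|^2+\sum_jd_j\Big).$$

Summation by parts applied to (1) gives

$$\Big\langle v,\sum_jw_jZ_j\Big\rangle=\langle u_0,Z_0\rangle+\sum_j\big\langle u_j,(2A_j-A_j^2)^{1/2}\gamma_j\big\rangle .$$

Its second moment is $\|u_0\|^2+\sum_jd_j$. This proves (2).

**Step 3: induction.** We have $\mathbb E[e_0e_0^\top]\preceq\tau^2I$. Suppose the bound $3\tau^2I$ holds for $e_0,\dots,e_{k-1}$. Truncate the schedule after step $k$, and put all output weight on that iterate. Truncation can only decrease each $S_i$, so the truncated schedule is balanced. Steps 1 and 2 apply to it. The final state of its auxiliary chain is standard Gaussian, so $\mathbb E\langle v,e_k\rangle^2\le3\tau^2\|v\|^2$. ∎

## C Proof of Proposition 3.3

Let $X_i$ be the design matrix of source $i$, and let $a=(\tau v,0,\dots,0)$. Given the features, the posterior precision of $z$ is $I+\mathcal I_X$, where

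$$z^\top\mathcal I_Xz=\sum_i\sigma_i^{-2}\big\|X_i(\tau z_0+D_i^{1/2}z_i)\big\|^2 .$$

The posterior variance of $\langle a,z\rangle$ is

$$a^\top(I+\mathcal I_X)^{-1}a=\max_z\{2\langle a,z\rangle-\|z\|^2-z^\top\mathcal I_Xz\},$$

which is convex in $\mathcal I_X$. By Jensen's inequality, the Bayes error is at least $a^\top(I+\mathcal I)^{-1}a$, where $\mathcal I=\mathbb E\,\mathcal I_X$. Working in an eigenbasis of $H_i$ gives

$$\min_{z_i}\Big\{\|z_i\|^2+\frac{n_i}{\sigma_i^2}\|\theta+D_i^{1/2}z_i\|_{H_i}^2\Big\}=\theta^\top G_i\theta .$$

Eliminating $z_1,\dots,z_m$ from the maximum therefore shows that

$$a^\top(I+\mathcal I)^{-1}a=v^\top Pv=:q. \tag{5}$$

For the minimax bound, let $v\neq0$ and take $z_\pm=\pm(I+\mathcal I)^{-1}a/(2\sqrt q)$. Then $z_\pm^\top(I+\mathcal I)z_\pm=1/4$, so both points lie in the unit ball. Also $\langle a,z_\pm\rangle=\pm\sqrt q/2$.

The Kullback–Leibler divergence between the two data distributions is $2z_+^\top\mathcal Iz_+\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of the two mean squared errors is thus at least $(q/4)(1-1/2)=q/8$. ∎

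## D Proof of Theorem 4.1

**Step 1: the instance.** Set

$$K=\Delta^{-2},\quad \alpha_1^2=\frac1{8(V+1)},\quad \omega=K\alpha_1^2\ge1,\quad \alpha_2=\frac{\alpha_1}\omega,\quad \lambda_1=\frac1{4\omega^2},\quad \lambda_2=\frac14 .$$

Split $\mathbb R^4$ into two planes, with standard basis $\mathbf e_1,\dots,\mathbf e_4$. In plane $b$, the feature is an independent random sign times $\sqrt{\lambda_b}\,(1,\alpha_b)$ for source 1, and times $\sqrt{\lambda_b}\,(1,-\alpha_b)$ for source 2. Then $\|x\|\le1$ and $\lambda_1\alpha_1^2=\lambda_2\alpha_2^2$.

Since $\omega\le K/8$, we have $n\lambda_1\ge K$. Write $a_\pm=(1,\pm\alpha_1)$. In the first plane,

$$G_1+G_2=n\lambda_1a_+a_+^\top+\frac{a_-a_-^\top}{(n\lambda_1)^{-1}+\|a_-\|^2/K}\succeq\frac{2K}3\operatorname{diag}(1,\alpha_1^2).$$

Thus $P_{22}\le3/(2\omega)$. Also $P_{44}\le1$. The task $T=\operatorname{diag}(0,2\omega/3,0,1)$ therefore has $\operatorname{tr}(TP)\le2$.

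**Step 2: both planes make nearly the same progress.** Condition on the learning rates, the $p_k$ and the output weights. Fix a plane, drop its index, and put $q_k=2p_k-1$ and $h_k=\eta^{(k)}\lambda\in[0,1]$.

Apply the contractions $I-\eta^{(k)}(p_kH_1+(1-p_k)H_2)$ successively to $(f_0,s_0)=(0,1)$. This gives

$$f_k=(1-h_k)f_{k-1}-h_kq_k\alpha s_{k-1},\qquad s_k=s_{k-1}-h_k(q_k\alpha f_{k-1}+\alpha^2s_{k-1}).$$

Contraction gives $|s_k|\le1$. The first recursion then gives $|f_k|\le\alpha$.

Put $q_0=q_1$, $\hat s_k=s_k-q_k\alpha f_k$ and $c_k=h_k\alpha^2(1-q_k^2)\in[0,1]$. Substitution yields

$$\hat s_k=(1-c_k)\hat s_{k-1}+\big(q_{k-1}-q_k-c_kq_{k-1}\big)\alpha f_{k-1}.$$

Let $r_k=\prod_{l\le k}(1-c_l)$. We have $\sum_l|q_l-q_{l-1}|\le2V$ and $\sum_{l\le k}c_l\prod_{l<l'\le k}(1-c_{l'})\le1$. Therefore

$$|s_k-r_k|\le\alpha^2+|\hat s_k-r_k|\le\alpha^2(2V+2)\le\tfrac14 .$$

The sequence $r_k$ is the same in both planes, because $\lambda\alpha^2$ is. Let $\bar r$ and $\bar s^{(b)}$ be the averages under the output weights. Then $|\bar s^{(b)}-\bar r|\le1/4$ for $b=1,2$.

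**Step 3: one plane has large error.** The mean error given $z$ is a linear map $Jz$, and $C\succeq JJ^\top$. Hence $C_{ll}\ge(Jz)_l^2/\|z\|^2$ for every fixed $z\ne0$.

If $\bar r\ge1/2$, take $\theta^\star=\mathbf e_2$ and no bias. The mean error in coordinate 2 is $-\bar s^{(1)}$. Thus $C_{22}\ge1/16$ and $\operatorname{tr}(TC)\ge\omega/24$.

If $\bar r<1/2$, take $\theta^\star=\mathbf e_3/2$ and $\delta_2=-\mathbf e_3$, so that $\|z\|^2=\frac14+K\le2K$. The point $\theta^\circ=\mathbf e_4/(2\alpha_2)$ reproduces the noiseless labels of both sources. The mean of $\theta_k-\theta^\circ$ therefore follows the recursion of Step 2, scaled by $-1/(2\alpha_2)$. The mean error in coordinate 4 is

$$\frac{1-\bar s^{(2)}}{2\alpha_2}\ge\frac1{8\alpha_2},$$

so $C_{44}\ge1/(128K\alpha_2^2)=\omega/128$.

In both cases $\operatorname{tr}(TC)\ge(\omega/256)\operatorname{tr}(TP)$. This is the lower bound.

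**Step 4: the upper bound.** Run SSA with $\Delta^2$ replaced by $\tilde\Delta^2=1/\lfloor V/2\rfloor$, which lies in $[\Delta^2,4/V]$. Assumption 2.2 still holds. Source 2 has at most $V/2$ shards, so the variation is at most $V$. The new benchmark is at most $(\tilde\Delta/\Delta)^2P$. Theorem 4.2(I), proved independently below, applies with $\kappa=9$ and gives the claim. ∎

## E Proof of Theorem 4.2

**Lemma E.1 (Averaging over a random order).** *Let $0\preceq A_j\preceq I$ and $S=\sum_{j=1}^MA_j$. Run (1) with the matrices in a uniformly random order $\pi$. Then*

$$\mathbb E\Big\langle v,\frac1M\sum_{j=1}^MZ_j\Big\rangle^2\le20\,v^\top(2I+S)^{-1}v .$$

*Proof.* Given $\pi$, each $Z_k$ is standard Gaussian. Also, $(\pi(2),\dots,\pi(M))$ and $(\pi(1),\dots,\pi(M-1))$ have the same law. Hence $(Z_1,\dots,Z_M)$ and $(Z_0,\dots,Z_{M-1})$ have the same law, and it suffices to treat $\bar Z=M^{-1}\sum_{k=1}^MZ_{k-1}$.

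Put $u=(2I+S)^{-1}v$, $a_j=A_ju$ and $\bar a=Su/M$. Let $\bar a_k$ be the mean of $a_{\pi(k)},\dots,a_{\pi(M)}$. Define $Y_k=\langle u,Z_{k-1}-Z_k\rangle$.

Given $Z_0$ and $(\pi(l),\gamma_l)_{l<k}$, the mean of $Y_k$ is $\langle\bar a_k,Z_{k-1}\rangle$. Moreover, $\mathbb E[Y_k^2\mid\pi]=2u^\top A_{\pi(k)}u$. Now decompose

$$\langle v,\bar Z\rangle=\langle u,\,2\bar Z+Z_0-Z_M\rangle-\sum_k\big(Y_k-\langle\bar a_k,Z_{k-1}\rangle\big)+\sum_k\langle\bar a-\bar a_k,Z_{k-1}\rangle .$$

The first term has $L^2$ norm at most $4\|u\|$. The second is a sum of martingale differences, so its $L^2$ norm is at most $\sqrt2\,\|u\|_S$.

For the third term, $\bar a_k$ is a function of $\pi$. It is the mean of $r=M-k+1$ vectors sampled without replacement. Conditioning on $\pi$ gives

$$\mathbb E\langle\bar a-\bar a_k,Z_{k-1}\rangle^2=\mathbb E\|\bar a-\bar a_k\|^2\le\frac1{rM}\sum_j\|a_j\|^2\le\frac{\|u\|_S^2}{rM}.$$

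Since $\sum_{r\le M}(rM)^{-1/2}\le2$, the third term has $L^2$ norm at most $2\|u\|_S$. By Cauchy–Schwarz,

$$\mathbb E\langle v,\bar Z\rangle^2\le\big(8+(2+\sqrt2)^2\big)\big(2\|u\|^2+\|u\|_S^2\big)\le20\,v^\top(2I+S)^{-1}v. \qquad ∎$$

Balance does not depend on the order of the shards. Applying Theorem 3.1 to each order and then Lemma E.1, we find that shuffling and averaging any balanced family of shards gives

$$C(\hat\theta)\preceq60\tau^2\Big(2I+\sum_iS_i\Big)^{-1}. \tag{6}$$

We will also use the following bounds, for $0\le h<1$ and integers $\ell\ge1$:

$$\tfrac12\min\{1,\ell h\}\le\frac{\ell h}{1+(\ell-1)h}\le1-(1-h)^\ell\le\min\{1,\ell h\}. \tag{7}$$

The middle inequality is a rearrangement of $(1-h)^{-\ell}\ge1+\ell h/(1-h)$.

In Steps 1 and 2 we fix a source and drop its index. We write $S(\lambda)=\sum_j\big(1-(1-\eta\lambda)^{\ell_j}\big)$, where the sum runs over its shards.

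**Step 1: isotropic bias.** SSA is balanced, because $K\Delta^2\le\tau^2+\Delta^2\le2\tau^2$. Its shard lengths satisfy $\ell_j-1\le n\Delta^2/\tau^2$ and $\sum_j\ell_j=n$. By (7),

$$S(\lambda)\ge\frac{n\eta\lambda}{1+n\eta\lambda\Delta^2/\tau^2}=\frac{\tau^2n\lambda}{\nu^2+n\lambda\Delta^2}\ge\frac{\tau^2}\kappa g(\lambda). \tag{8}$$

Substituting into (6) proves part (I).

**Step 2: shard lengths for spectral bias.** For $t\ge0$, define

$$f(t)=\frac{\tau^2}{4\kappa}\inf_{0<\mu\le R^2}\Big(t+\frac1{\eta\mu}\Big)g(\mu).$$

This function is nonnegative, nondecreasing and concave. Letting $\mu\to0$ shows that $f\le n/4$. At $t=1/(\eta\lambda)\ge1$, the definition of $\chi$ and the choice $\mu=\lambda$ give

$$\frac{\tau^2g(\lambda)}{4\kappa\chi}\le\frac{f(t)}t\le\frac{\tau^2g(\lambda)}2. \tag{9}$$

Let $f_1=f(1)$, and let $f_s=f(s)-f(s-1)$ for integers $s\ge2$. This sequence is nonnegative and nonincreasing. We can therefore choose shards of length at most $\lceil n/2\rceil$ so that exactly $\lfloor f_s\rfloor+1$ of them have length at least $s$, for each $1\le s\le\lceil n/2\rceil$. Their total length is at most $n/4+\lceil n/2\rceil<n+1$, so the sample budget is respected.

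Put $U(t)=\sum_j\min\{t,\ell_j\}$. At positive integers,

$$f(t)\le U(t)\le f(t)+t .$$

For $t>\lceil n/2\rceil$, the lower bound here follows from $U(t)\ge n/2$. The function $U$ is nondecreasing and linear between integers. Since $f$ is concave and $f(\lfloor t\rfloor)\ge f(t)/2$, all real $t\ge1$ satisfy

$$f(t)/2\le U(t)\le f(t)+t .$$

By (7), $U(t)/(2t)\le S(\lambda)\le U(t)/t$ at $t=1/(\eta\lambda)$. Together with (9), this gives

$$\frac{\tau^2g(\lambda)}{16\kappa\chi}\le S(\lambda)\le\frac{\tau^2g(\lambda)}2+1 .$$

Because $\psi g\le1$ and $\psi\le\tau^2$, the upper bound implies balance. The lower bound and (6) then give $C(\hat\theta)\preceq960\kappa\chi P$.

**Step 3: necessity of $\chi$.** Fix $\lambda,\mu\in(0,R^2]$. Let $a=\max\{1,\mu/\lambda\}$ and $m=\lceil2a\rceil$. Give source $i$ scalar features $x=\pm\sqrt{h_i}$, with $h_i\in\{\lambda,\mu\}$.

Conditional on the schedule, the output is a linear combination of the ratios $y/x$. A sample from source $i$ used at step $k$ has coefficient

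$$\frac{\eta^{(k)}h_i}{|\mathcal B_k|}\sum_{t\ge k}w_t\prod_{k<l\le t}(1-\eta^{(l)}\bar h_l), \tag{10}$$

where $w_t$ is the weight of iterate $t$ and $\bar h_l$ is the mean of $x^2$ over batch $l$. All factors are nonnegative. Let $W_i$ be the total coefficient of source $i$. Telescoping shows that $\sum_iW_i\le1$.

Each source supplies at most $n$ samples, so Cauchy–Schwarz bounds the mean squared error from below by

$$\tau^2\Big(1-\sum_jW_j\Big)^2+\sum_j\frac{W_j^2}{g(h_j)}. \tag{11}$$

Let $W_i^0$ be the totals when every $h_j$ equals $\min\{\lambda,\mu\}$. Choose $i$ with $\mathbb EW_i^0\le1/m$. Now set $h_i=\mu$, and $h_j=\lambda$ for $j\ne i$. The products in (10) can only decrease. Hence $W_i\le aW_i^0$ and $\mathbb EW_i\le1/2$.

Write $1-W_i=(1-\sum_jW_j)+\sum_{j\ne i}W_j$. Cauchy–Schwarz, (11) and $P\le1/g(\mu)$ give

$$\frac14\le\mathbb E(1-W_i)^2\le\big(\tau^{-2}+2a\,g(\lambda)\big)\,C(\hat\theta)\le\big(\tau^{-2}+2a\,g(\lambda)\big)\frac c{g(\mu)} .$$

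If $n\lambda\tau^2\ge\sigma^2$, then $\tau^{-2}\le2g(\lambda)$, and so $g(\mu)\le16ca\,g(\lambda)$.

Otherwise $g(\lambda)\ge n\lambda/(2\sigma^2)$, and so $g(\mu)\le n\mu/\sigma^2\le2a\,g(\lambda)$.

Since $c\ge1$ by Proposition 3.3, we conclude that $\chi\le16c$. ∎

## F Proof of Theorem 5.1

Source $i$ has $2^{k_i+1}$ shards, so the schedule is balanced. All of its shards have the same matrix, which we denote by $A^{(i)}$.

Let $Q_t$ be the product of the matrices $I-A^{(i)}$ along $\mathcal W_t$. Then $Q_{L+1}=I$ and

$$Q_t=Q_{t+1}F_t^\top F_tQ_{t+1},$$

where $F_t$ is the product along the first half of $\mathcal V_t$. Thus $0\prec Q_t\preceq Q_{t+1}^2\preceq I$. Put $\Lambda_t=-2^t\log Q_t$. The logarithm is operator monotone, so $\Lambda_t\succeq\Lambda_{t+1}\succeq0$.

**Step 1: each source is controlled by its level.** Write $Q_t=Y^\top Y$ with $Y=(I-X_r)\cdots(I-X_0)$. Here $X_0=I-Q_{t+1}$, and $X_1,\dots,X_r$ are the $A^{(i)}$ with $k_i=t$. We have $r\le m$ and $0\preceq X_l\preceq I$.

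For a vector $h_0$, set $h_{l+1}=(I-X_l)h_l$ and $c_l=\|X_l^{1/2}h_l\|$. Then $\|h_{l+1}-h_l\|\le c_l$, and telescoping gives $\sum_lc_l^2\le h_0^\top(I-Q_t)h_0$. Moreover,

$$\|X_l^{1/2}h_0\|\le c_l+\|h_0-h_l\|\le\sum_{l'\le l}c_{l'} .$$

By Cauchy–Schwarz, $A^{(i)}\preceq(m+1)(I-Q_{k_i})\preceq(m+1)2^{-k_i}\Lambda_{k_i}$.

Fix $0\le t\le L+1$. If $k_i\ge t$, then $2^{k_i}A^{(i)}\preceq(m+1)\Lambda_t$. If $k_i<t$, then $2^{k_i}A^{(i)}\preceq2^tI$. Therefore

$$\Omega:=I+\sum_i2^{k_i}A^{(i)}\preceq(m+1)^2(2^tI+\Lambda_t).$$

Since $Q_t^2=\exp(-2^{1-t}\Lambda_t)\preceq(I+2^{-t}\Lambda_t)^{-1}$, we obtain

$$2^{-t}\|Q_tv\|^2\le\Pi:=(m+1)^2\,v^\top\Omega^{-1}v. \tag{12}$$

**Step 2: apply Theorem 3.1.** All weight is on the last iterate. The backward vector therefore equals $Q_tv$ at the start of stage $t$, and $Q_{t+1}v$ at its end. Let $E_t$ be the sum of the $d_j$ over stage $t$. This sum telescopes, so $E_t\le\|Q_{t+1}v\|^2$.

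By (12), the signal term is at most $\tau^2\Pi$. The noise term is

$$\tau^2\sum_t2^{-t}E_t\le2(L+1)\tau^2\Pi .$$

Source $i$ has at most $2^{k_i-t+1}$ shards in stage $t$. Apply Cauchy–Schwarz over the stages and then within each stage. Using $\|A_ju_j\|^2\le d_j$ and $2^{k_i}\Delta_i^2\le\tau^2$, we bound the bias term by

$$2(L+1)\tau^2\sum_t2^{-t}E_t\le4(L+1)^2\tau^2\Pi .$$

Altogether, $F(v)\le4(L+3)^2\tau^2\Pi$.

**Step 3: compare $\Omega$ with $P^{-1}$.** Fix a source and drop its index. We have $2^k\ell\ge n/(2(k+2))$. Maximality of $k$ gives $2^{-k}\le\max\{2\Delta^2/\tau^2,\ 2(k+3)/n\}$. For $h=\eta\lambda\in(0,1)$, inequality (7) yields

$$\frac1{2^k(1-(1-h)^\ell)}\le\frac1{2^k\ell h}+2^{-k}\le\frac{4(L+3)}{nh}+\frac{2\Delta^2}{\tau^2}\le\frac{4\kappa(L+3)}{\tau^2g(\lambda)} .$$

Hence $\tau^2\Omega^{-1}\preceq4\kappa(L+3)P$. Combining this with Step 2 proves the theorem. ∎

## G Proof of Theorem 5.2

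Constants in this section may depend on the fixed model and on $v$. They do not depend on $\rho$ or on the order of the shards.

**Step 1: linearization.** Fix the order. Put $\theta_k=(\vartheta_k-\vartheta_0)/\rho$, and let $s_k$ be the score of the $k$th sample at $\vartheta_{k-1}$. Then $\theta_k=\theta_{k-1}+\rho\tau^2s_k$. If this sample comes from source $i$, let $b_k=\|\theta_{k-1}\|+\|\theta^\star+\delta_i\|$.

At the parameter of the source, the mean score vanishes and its Jacobian is minus the Fisher information. The derivative bounds make the Fisher information Lipschitz. Conditional on $z$ and the past, Taylor's theorem therefore gives

$$\mathbb E_{k-1}s_k=-\rho H_i(\theta_{k-1}-\theta^\star-\delta_i)+O(\rho^2b_k^2),$$

$$\|\mathbb E_{k-1}s_k\|=O(\rho b_k),\qquad \operatorname{Cov}_{k-1}s_k=H_i+O(\rho b_k).$$

The scores are bounded, so Burkholder's inequality yields

$$\|\theta_k\|_{L^4}\le O(\rho^2)\sum_{l<k}\big(1+\|\theta_l\|_{L^4}\big)+O(\rho\sqrt k).$$

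There are $O(\rho^{-2})$ steps. Gronwall's inequality thus gives $\sup_k\|\theta_k\|_{L^4}=O(1)$.

**Step 2: upper bound.** Let $\eta=\rho^2\tau^2$ and $\xi_k=(s_k-\mathbb E_{k-1}s_k)/\rho$. For small $\rho$, we have $\eta H_i\prec I$. Recursion (3) holds with an added remainder of $L^2$ norm $O(\rho^3)$, and

$$\eta^2\,\mathbb E[\xi_k\xi_k^\top]=\tau^2\eta H_i+O(\rho^3).$$

Up to the error term, this is the noise bound used in Appendix B.

When (4) is expanded into single steps, each noise term and each remainder is paired with a deterministic vector of norm at most $\|v\|$. Over $O(\rho^{-2})$ steps, the error terms therefore change the mean squared error by $O(\rho)$. So (6) holds up to $O(\rho)$.

The first inequality in (8), together with $n_i\eta\ge c_i\tau^2$, gives $S_i\succeq\tau^2G_i$. This proves the upper bound.

**Step 3: lower bound.** We use the multivariate van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). For a regular family with Fisher information $\mathcal I_\rho(z)$ and a standard Gaussian prior, it states that every estimator of $\langle a,z\rangle$ has mean squared error at least

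$$a^\top\big(I+\mathbb E\,\mathcal I_\rho(z)\big)^{-1}a .$$

By dominated convergence, $\mathbb E\,\mathcal I_\rho(z)$ tends to the matrix of the quadratic form $\sum_ic_i\|\tau z_0+\Delta_iz_i\|_{H_i}^2$. Taking $a=(\tau v,0,\dots,0)$ and using (5) completes the proof. ∎
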